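# The Limits of Weighting Laws in Ensemble Learning

Claude

*Autonomous unpublished manuscript*

### Sharp Risk Ratios via Centerpoints and Expanders

## Abstract

Fokoué (2025) proposes that ensembles of stable, regularized learners improve mainly through approximation, and that structured weighting laws, such as geometric or Fibonacci weights, are the means of obtaining this improvement. We determine how large the improvement can be and how much of it a given law can secure. An oracle that knows the target chooses the learners to which the weights are attached, and we compare the resulting risk with that of the best convex ensemble.

For tensor products of $d$ ordered families of smoothers, the worst-case risk ratio of a law $w$ has order $1+d\|w\|_2^2$. For Gaussian kernel ridge regression with $d$ bandwidths, the ratio has order $d^2$ for a single learner and for Fibonacci weights of any length. It has order $(1+d/\log(eK))^2$ for a uniform average of $K$ learners, and no choice of $K$ weights improves this order. A bounded ratio therefore requires linearly many learners in the first setting and exponentially many in the second.

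The Gaussian upper bound rests on a fractional version of the centerpoint theorem. The matching example is built from expanders at many scales.

## 1. Introduction: From Weighting Laws to Their Limits

Splines, series estimators and kernel ridge regressors already control their own variance. Fokoué (2025) argues that combining them is still useful, because weights change what the ensemble can approximate. That paper arranges the learners by complexity and measures the stability of a law by $\|w\|_2^2$. Its Theorems 4.3 and 4.4 state, with proof sketches, that structured weights improve on uniform averaging and that geometric weights are nearly optimal. It does not quantify the improvement, and it leaves higher-dimensional dictionaries to future work. We use none of its theorems.

For a single ordering, the benefit of averaging is limited. Peng and Yang (2022) and Xu and Zhang (2022) compare the averaging and selection oracles for nested models. Cui and Yang (2026, Proposition 2) show that the sharp ratio is two. They also show that non-nested averaging can change the order of the risk, and they approximate all-subset averaging by small collections. Kneip (1994) and Bellec and Yang (2019) study the separate problem of tuning ordered smoothers from data. These results do not answer the following question:

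> *When stable learners have $d$ tuning parameters, how far can a weighting law fall short of the best ensemble?*

The table gives the worst-case risk ratio up to absolute constants. In the last row, $K_\rho=\min\{M,\lceil 1/|\log\rho|\rceil\}$.

| Weighting law | Tensor product of $d$ orderings | Gaussian kernel, $d$ bandwidths |
|---|---|---|
| One learner | $d$ | $d^2$ |
| Fibonacci, any length | $d$ | $d^2$ |
| Uniform on $K$ learners | $1+d/K$ | $(1+d/\log(eK))^2$ |
| Optimized weights on $K$ learners | $1+d/K$ | $(1+d/\log(eK))^2$ |
| Geometric, ratio $\rho$, length $M$ | $1+d/K_\rho$ | $(1+d/\log(eK_\rho))^2$ |

The usual way to shorten an ensemble is Maurey's method of sampling its members (Pisier, 1981). Its error depends on the risks of the members, which may far exceed the risk of the ensemble. We sample instead from learners lying deep inside the ensemble's parameter distribution. The closest geometric result we know is due to Pilz and Schnider (2018). They find $K$ points in $\mathbb R^n$ whose empirical measure is at most $n+1/K$ times a given measure on every halfspace. In our problem this gives a bound of order $d^2$ for every $K$. We obtain the decay in $K$ and prove that it is best possible.

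### Contributions

1. We determine the worst-case ratio of every weighting law for tensor dictionaries, up to constants.
2. We prove a fractional centerpoint theorem and deduce an upper bound for every law applied to Gaussian kernel ridge regressors.
3. We construct a regression problem that attains this bound, up to constants, for all the laws in the table.
4. For a fixed list of learners, we give the exact maximal advantage of monotone weights over a truncated uniform average.

### Organization of the Paper

Section 2 defines the dictionaries and the risk ratio. Section 3 reduces risk comparisons to comparisons of measures. Section 4 states the main theorem and proves all of it except the Gaussian lower bound, which occupies Section 5. Section 6 draws consequences, and Section 7 concludes.

## 2. Dictionaries and Weighting Laws: Definitions and Assumptions

### 2.1 Spectral Dictionaries

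We work in the white noise form of the regression model. Let $\{\phi_k\}$ be an orthonormal basis, and let $f^\star=\sum_k\theta_k\phi_k$ be a nonzero square-integrable target. We observe
$$y_k=\theta_k+\sigma\xi_k,$$
where $\sigma>0$ and the $\xi_k$ are independent standard normal variables. A *spectral dictionary* consists of learners
$$h_t=\sum_k\lambda_k(t)\,y_k\phi_k,\qquad t\in\Theta,$$
with deterministic filters satisfying $0\le\lambda_k(t)\le1$ and $\sum_k\lambda_k(t)^2<\infty$.

**Definition 2.1 (Tensor Dictionary).** A dictionary is a *tensor dictionary with $d$ orderings* if $\Theta=\Theta_1\times\dots\times\Theta_d$ with $\Theta_i\subseteq\mathbb R$, and $\lambda_k(t)=\prod_i\lambda_{k,i}(t_i)$ with nondecreasing factors taking values in $[0,1]$.

This covers tensor products of nested polynomial, Fourier or spline projections, and tensor products of univariate smoothing splines.

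**Definition 2.2 (Index Dictionary).** A dictionary is an *index dictionary of dimension $n$* if $\Theta\subseteq\mathbb R^n$ is convex and each $\lambda_k$ is a monotone function of a linear function of $t$.

Our main example lives on the torus $[0,1)^{pd}$, whose variables are divided into $d$ groups of size $p$. Take $\phi_k(x)=\cos(2\pi k\cdot x)+\sin(2\pi k\cdot x)$ for $k=(k^{(1)},\dots,k^{(d)})\in(\mathbb Z^p)^d$, and put
$$s(k)=\big(|k^{(1)}|^2,\dots,|k^{(d)}|^2\big).$$
The periodic Gaussian kernel with one bandwidth per group has eigenvalues $e^{-\langle a,s(k)\rangle}$; see Lin and Brown (2004) for the univariate case. Kernel ridge regression with penalty $e^{-b}$ has the filter
$$\lambda_k(a,b)=\frac1{1+\exp(\langle a,s(k)\rangle-b)},\qquad (a,b)\in(0,\infty)^d\times\mathbb R.$$
This *Gaussian dictionary with $d$ bandwidths* is an index dictionary of dimension $d+1$. It contains every choice of bandwidths and penalty.

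### 2.2 The Price of a Weighting Law

An *ensemble* is a finitely supported probability measure $\mu$ on $\Theta$. Its risk is
$$R(\mu)=\mathbb E\Big\|\int h_t\,d\mu(t)-f^\star\Big\|^2.$$
A *weighting law* is a probability vector $w=(w_1,\dots,w_M)$. Set
$$R^\star=\inf_\mu R(\mu),\qquad R_w=\inf_{t_1,\dots,t_M\in\Theta}R\Big(\sum_mw_m\delta_{t_m}\Big).$$
Learners may be repeated. The order of the weights does not affect $R_w$, so we always assume $w_1\ge\dots\ge w_M$. Since $f^\star\neq0$ and $\sigma>0$, we have $R^\star>0$.

**Definition 2.3 (Price of a Law).** Let $\Gamma_d^{\rm ten}(w)$ be the supremum of $R_w/R^\star$ over all targets, noise levels and tensor dictionaries with $d$ orderings. Let $\Gamma_d^{\rm Gauss}(w)$ be the corresponding supremum over Gaussian dictionaries with $d$ bandwidths and any group size $p$.

Both quantities are at least one. For $M=1$ they are the largest possible gain of ensembling over the best single learner.

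### 2.3 Two Measures of Concentration

Write $W_K=w_1+\dots+w_K$ and define
$$\Lambda_-(w)=\max_{K\le M}\frac{W_K}{\log(eK)},\qquad \Lambda_+(w)=\sum_{m=1}^M\frac{w_m}{\log(em)}.$$
Clearly $\Lambda_-\le\Lambda_+\le1$. Summation by parts and the inequality $1-x\le\log(1/x)$ give
$$\Lambda_+\le\Lambda_-\Big[1+\sum_{m<M}\Big(1-\frac{\log(em)}{\log(e(m+1))}\Big)\Big]\le\big(1+\log\log(eM)\big)\Lambda_-. \tag{1}$$

## 3. A Level-Set Decomposition of the Risk

### 3.1 Bias and Variance

The bias–variance decomposition reads
$$R(\mu)=\sum_k\theta_k^2\Big(\int(1-\lambda_k)\,d\mu\Big)^2+\sigma^2\sum_k\Big(\int\lambda_k\,d\mu\Big)^2. \tag{2}$$
All the integrands are nonnegative. Hence, if $\pi=\sum_m\pi_m\delta_{t_m}$, and if $\pi'$ is the normalization of a part of $\pi$ of mass $W$, then
$$R(\pi)\ge\sum_m\pi_m^2R(\delta_{t_m}),\qquad R(\pi)\ge W^2R(\pi'). \tag{3}$$

### 3.2 Reduction to Sets

Say that a family $\mathcal E$ of subsets of $\Theta$ *represents* the dictionary if each $\lambda_k$ and each $1-\lambda_k$ is an average of indicators of members of $\mathcal E$.

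For an index dictionary, write $\lambda_k=\int_0^1\mathbf 1\{\lambda_k>u\}\,du$. This shows that the open and closed halfspaces, together with $\emptyset$ and $\Theta$, represent it. For a tensor dictionary,
$$\lambda_k(t)=\int_{[0,1]^d}\mathbf 1\{\lambda_{k,i}(t_i)>u_i\text{ for all }i\}\,du.$$
Such a dictionary is therefore represented by the *orthants* $U_1\times\dots\times U_d$, with each $U_i$ upward closed in $\Theta_i$, and their complements.

**Lemma 3.1 (Transfer).** *Let $\mathcal E$ represent the dictionary, and let $\mu$ be an ensemble. Suppose that probability measures $\nu_1,\dots,\nu_M$ on $\Theta$ satisfy*
$$\Big(\sum_mw_m\nu_m(E)\Big)^2+\sum_mw_m^2\,\nu_m(E)\big(1-\nu_m(E)\big)\le C\mu(E)^2\qquad(E\in\mathcal E). \tag{4}$$
*Then $R_w\le CR(\mu)$.*

*Proof.* Draw $Z_m\sim\nu_m$ independently and put $\hat\mu=\sum_mw_m\delta_{Z_m}$. The left side of (4) equals $\mathbb E\,\hat\mu(E)^2$. If $g=\int\mathbf 1_{E_u}\,du$ is one of the integrands in (2), Minkowski's inequality gives
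$$\Big(\mathbb E\Big[\int g\,d\hat\mu\Big]^2\Big)^{1/2}\le\int\big(\mathbb E\,\hat\mu(E_u)^2\big)^{1/2}du\le\sqrt C\int g\,d\mu.$$
Squaring and summing in (2) yields $R_w\le\mathbb ER(\hat\mu)\le CR(\mu)$. ∎

## 4. Main Theorem: How Far a Weighting Law Can Fall Short

### 4.1 Statement of the Main Theorem

**Theorem 4.1 (Price of a Weighting Law).** *There is an absolute constant $c>0$ such that, for every $d\ge2$ and every law $w$,*
$$\max\{1,(d+1)\|w\|_2^2\}\ \le\ \Gamma_d^{\rm ten}(w)\ \le\ 16(1-\|w\|_2^2)+2d\|w\|_2^2 \tag{5}$$
*and*
$$c\big(1+d\Lambda_-(w)\big)^2\ \le\ \Gamma_d^{\rm Gauss}(w)\ \le\ 8\big(1+2(d+2)\Lambda_+(w)\big)^2. \tag{6}$$
*The upper bound in (6) holds for $R_w/R^\star$ in every index dictionary of dimension $d+1$.*

### 4.2 Proof for Tensor Dictionaries

*Upper bound.* Fix an ensemble $\mu$. For $i=1,\dots,d$ in turn, remove from the remaining measure the mass $1/(2d)$ with the smallest $i$th coordinates, splitting an atom if necessary. Half of the mass survives. Let $\pi\le2\mu$ be its normalization.

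Let $Q=\prod_iU_i$ be an orthant. If $\pi(Q^c)>0$, some surviving point $t$ has $t_i\notin U_i$ for some $i$. All the mass removed at step $i$ has $i$th coordinate at most $t_i$, so it lies in $Q^c$. Therefore
$$\pi(Q^c)\le2\big(\mu(Q^c)-\tfrac1{2d}\big)_+.$$
Let $\nu$ be the law of the coordinatewise minimum of two independent draws from $\pi$. Then
$$\nu(Q)=\pi(Q)^2\le\min\{2\mu(Q),4\mu(Q)^2\},\qquad \nu(Q^c)\le4\big(\mu(Q^c)-\tfrac1{2d}\big)_+.$$
Since $4(x-\frac1{2d})\le2dx^2$ and $d\ge2$, both $E=Q$ and $E=Q^c$ satisfy
$$\nu(E)\le\min\{4\mu(E),\,2d\mu(E)^2\}.$$
With every $\nu_m=\nu$, the left side of (4) is $(1-\|w\|_2^2)\nu(E)^2+\|w\|_2^2\nu(E)$. Apply Lemma 3.1 and take the infimum over $\mu$.

*Lower bound.* Let $k$ and $t$ range over $\{1,\dots,L\}^d$ with $L\ge2$, and let $\lambda_k(t)=\mathbf 1\{k_i\le t_i\text{ for all }i\}$. Take $\sigma^2=L^{-d}$. Set $\theta_k=1$ on the $d$ modes with one coordinate equal to $L$ and all others equal to $1$, and $\theta_k=0$ elsewhere.

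The full learner $t=(L,\dots,L)$ has variance one, and every other learner misses a signal mode. By (3), $R_w\ge\|w\|_2^2$.

Now average uniformly the full learner and the $d$ learners obtained from it by lowering one coordinate to $1$. The squared bias is $d/(d+1)^2$. All but at most $dL^{d-1}$ modes have filter value $1/(d+1)$. Thus
$$R^\star\le\frac d{(d+1)^2}+\frac1{(d+1)^2}+\frac dL=\frac1{d+1}+\frac dL.$$
Letting $L\to\infty$ proves (5). ∎

### 4.3 A Fractional Centerpoint Theorem

We use two classical results.

- **Helly's theorem.** A finite family of convex sets in $\mathbb R^n$ with empty intersection has a subfamily of at most $n+1$ sets with empty intersection.
- **The centerpoint theorem** (Rado, 1946). A finitely supported probability measure on $\mathbb R^n$ has a point in the convex hull of its support such that every halfspace containing the point has mass at least $1/(n+1)$.

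A centerpoint avoids all light halfspaces, but its point mass can exceed $\mu$ on a halfspace by a factor $n+1$. The next theorem lowers this factor in exchange for a smaller depth.

**Theorem 4.2 (Fractional Centerpoints).** *Let $\mu$ be a finitely supported probability measure on $\mathbb R^n$, and let $A>0$. Put*
$$B=2+\frac{2(n+1)}A,\qquad \varepsilon=\frac{e^{-A}}{2(n+1)}.$$
*There is a Borel probability measure $\nu$ on the convex hull of the support of $\mu$ such that every open or closed halfspace $H$ satisfies*
$$\nu(H)\le B\mu(H),\qquad\text{and}\qquad \nu(H)=0\ \text{ if }\mu(H)<\varepsilon.$$

Step 2 below adapts the two-sample argument behind the exponential decay lemmas of computational geometry (Clarkson and Shor, 1989; Chazelle and Friedman, 1990).

*Proof.* Let $D$ be the set of points that lie in no open halfspace of mass less than $\varepsilon$. It is closed and convex. It is contained in the convex hull of the support of $\mu$, and it contains a centerpoint of $\mu$.

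Fix open halfspaces $H_1,\dots,H_J$ and numbers $c_j\ge0$ with $\sum_jc_j\mu(H_j)\le A$. Put $c(z)=\sum_jc_j\mathbf 1\{z\in H_j\}$. We first show that
$$\min_{z\in D}c(z)\le AB. \tag{7}$$
For $I\subseteq\{1,\dots,J\}$, write $F(I)=\bigcap_{j\in I}H_j^c$. Let $S'$ and $S''$ be independent random sets, each containing every $j$ independently with probability $1-e^{-c_j/2}$. Put $S=S'\cup S''$. For fixed $z$,
$$\mathbb P\{z\in F(S'')\}=e^{-c(z)/2},\qquad \mathbb P\{z\in F(S)\}=e^{-c(z)}.$$

*Step 1: a deep point may survive.* By Jensen's inequality, $\mathbb E\mu(F(S))=\int e^{-c}\,d\mu\ge e^{-A}$. Since $\mu(F(S))\le1$, the event $\mu(F(S))\ge e^{-A}/2$ has probability at least $e^{-A}/2$. On this event, a centerpoint of $\mu$ conditioned on the convex set $F(S)$ belongs to both $F(S)$ and $D$. Hence
$$\mathbb P\{D\cap F(S)\ne\emptyset\}\ge e^{-A}/2.$$

*Step 2: a costly point rarely survives.* When $D\cap F(I)$ is nonempty, let $z(I)$ be its unique point of least Euclidean norm. The convex sets $D\cap\{x:|x|<|z(I)|\}$ and $H_j^c$, $j\in I$, have empty intersection. By Helly's theorem, so do at most $n+1$ of them. The first set must be among these, because $z(I)$ lies in all the others. Thus there is $I_0\subseteq I$ with $|I_0|\le n$ such that $z(I')=z(I)$ whenever $I_0\subseteq I'\subseteq I$.

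Given $S$, its elements belong to $S'$ independently, each with probability at least $1/2$. So, given any $S$ with $D\cap F(S)\neq\emptyset$, we have $z(S')=z(S)$ with probability at least $2^{-n}$. In that case $z(S')\in F(S'')$. Therefore
$$2^{-n-1}e^{-A}\le\mathbb P\{D\cap F(S')\ne\emptyset,\ z(S')\in F(S'')\}\le\exp\big(-\tfrac12\min_Dc\big),$$
where the second inequality follows by conditioning on $S'$. This gives $\min_Dc\le2A+2(n+1)\log2$, which implies (7).

*Step 3: duality.* By rescaling, (7) gives $\min_Dc\le B\sum_jc_j\mu(H_j)$ for all $c_j\ge0$. (If the sum is zero, then $c$ vanishes on $D$.) Consider the game with payoff $\mathbf 1\{z\in H_j\}-B\mu(H_j)$, in which the minimizer chooses $z\in D$ and the maximizer chooses $j$. There are finitely many membership patterns, so the minimax theorem applies. It gives a probability measure $\nu$ on $D$ with $\nu(H_j)\le B\mu(H_j)$ for all $j$.

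The probability measures on $D$ form a weakly compact set, and for open $H$ the constraint $\nu(H)\le B\mu(H)$ is weakly closed. By the finite intersection property, one measure $\nu$ satisfies all these constraints. It vanishes on open halfspaces of mass less than $\varepsilon$, since they miss $D$. Finally, $\mu$ has finite support, so each closed halfspace lies in an open one of the same mass. ∎

### 4.4 Proof of the Upper Bound for Index Dictionaries

Let the dictionary have dimension $n$, and fix an ensemble $\mu$. For each $m$, apply Theorem 4.2 with $A=\frac12\log(em)$. We obtain a measure $\nu_m$ on $\Theta$ such that, for every halfspace $H$,
$$\nu_m(H)\le B_m\mu(H),\qquad \nu_m(H)\le2(n+1)\sqrt{em}\,B_m\,\mu(H)^2,$$
where $B_m=2+4(n+1)/\log(em)$. Put
$$\beta=\sum_mw_mB_m=2+4(n+1)\Lambda_+.$$
The weights are nonincreasing, so $w_m\le W_m/m\le\Lambda_+\log(em)/m$. Since $\log x\le2\sqrt x/e$, this gives $\sqrt{em}\,w_m\le2\Lambda_+$. Hence
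$$\sum_mw_m^2\nu_m(H)\le4(n+1)\Lambda_+\,\beta\,\mu(H)^2\le\beta^2\mu(H)^2.$$
Thus (4) holds with $C=2\beta^2$ for halfspaces, and trivially for $\emptyset$ and $\Theta$. Lemma 3.1 with $n=d+1$ gives the upper bound in (6). ∎

## 5. The Extremal Example: When Every Small Ensemble Fails

We first construct a measure and a system of halfspace tests such that every point has one of two defects. Either it fails a fixed fraction of a common set of tests, or it fails tests so costly that $K$ members cannot average the cost away. We then realize the tests as Fourier modes of a target. Write $[N]=\{1,\dots,N\}$. Constants are not optimized.

### 5.1 A Hashing Lemma

The lemma is the standard random construction of an expander. Its use to isolate elements follows Sipser and Spielman (1996).

**Lemma 5.1.** *Let $s\le N$ be powers of two, and let $L=4+\log_2(N/s)$. There are maps $\psi_1,\dots,\psi_L:[N]\to[2^{11}s]$ such that*

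- **(H1)** $\sum_r|\psi_r(S)|\ge\frac34L|S|$ *for every $S\subseteq[N]$ with $s\le|S|\le8s$;*
- **(H2)** $\sum_{r,v}\big(|\psi_r^{-1}(v)|/N\big)^2\le4L/s$.

*Proof.* Choose all values independently and uniformly. Fix $S$ of size $u\in[s,8s]$, and reveal its $Lu$ values one at a time. Each repeats an earlier value of the same map with conditional probability at most $2^{-8}$. Failure of (H1) requires more than $Lu/4$ repeats, which has probability at most
$$2^{Lu}\,2^{-8Lu/4}=(s/16N)^u.$$
There are at most $(eN/s)^u$ such sets. So (H1) fails with probability at most $\sum_{u\ge1}(e/16)^u<1/4$.

The left side of (H2) has mean at most $L(1/N+2^{-11}/s)\le2L/s$. By Markov's inequality, (H2) fails with probability at most $1/2$. ∎

### 5.2 A Multiscale System of Halfspaces

**Proposition 5.2.** *Let $q,K\ge1$ be powers of two. There are a dimension $n\le2^{17}q\log(eK)$, a finitely supported probability measure $\mu$ on $\mathbb R^n$, finitely many affine functions $\ell_j$ with costs $c_j>0$, and a margin $\gamma>0$ such that*
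$$\sum_jc_j\,\mu\{\ell_j\ge0\}^2\le6/q^2, \tag{8}$$
*while every probability measure $\pi$ supported on at most $K$ points of $\mathbb R^n$ satisfies*
$$\sum_jc_j\,\pi\{\ell_j\ge\gamma\}^2\ge2^{-14}. \tag{9}$$

*Proof.* **The points.** Write $q=2^J$. For $l=0,\dots,J$, put
$$q_l=2^{-l}q,\qquad N_l=4^lKq,\qquad L_l=4+\log_2K+3l.$$
Let $\Omega=[N_J]$. The *cell* of $\omega\in\Omega$ at level $l$ is $i_l(\omega)=\lceil\omega/4^{J-l}\rceil\in[N_l]$. Each cell splits into four at the next level. Lemma 5.1 with $(s,N)=(q_l,N_l)$ provides maps $\psi_{l,r}$, $r\in[L_l]$, from cells to *buckets*.

Define $x_\omega$ to have one block of three coordinates for each level $l$, map $r$ and bucket $v$. This block equals
$$\mathbf 1\{\psi_{l,r}(i)=v\}\,(1,i,i^2),\qquad\text{where }i=i_l(\omega).$$
The dimension is
$$n=3\cdot2^{11}\sum_lq_lL_l\le3\cdot2^{11}q\,(14+2\log_2K)\le2^{17}q\log(eK).$$
Let $\mu$ be the law of $x_\omega$ for uniform $\omega$, and let $P$ be the convex hull of these points.

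**The tests.** We use three families of affine functions.

1. *Bucket tests.* For each block of level $0$, take its first coordinate, with cost $1/(qL_0)$.
2. *Cell tests.* For $l\ge1$, $r\in[L_l]$ and $i\in[N_l]$, let $(z_0,z_1,z_2)$ be the block $(l,r,\psi_{l,r}(i))$. Take $(\frac12-i^2)z_0+2iz_1-z_2$, with cost $2K/(q_lL_l)$.
3. *Hull tests.* Describe $P$ by finitely many affine inequalities $\ell\le0$. Take these functions, each with cost $K$.

At $x_\omega$, a cell test equals $\frac12-(i_l(\omega)-i)^2$ if $i_l(\omega)$ shares the bucket of $i$, and equals zero otherwise. It is therefore positive exactly on cell $i$, which has mass $1/N_l$. The hull tests are never positive on $P$. Using (H2) for the bucket tests, we get
$$\sum_jc_j\,\mu\{\ell_j>0\}^2\le\frac4{q^2}+\sum_{l=1}^J\frac{2K}{q_lN_l}\le\frac6{q^2}. \tag{10}$$

**The dichotomy.** For $\eta\ge0$, call $z$ *$\eta$-diffuse* if at least $\frac34qL_0$ bucket tests exceed $\eta$ at $z$. Call it *$\eta$-exposed* if the tests exceeding $\eta$ at $z$ have total cost at least $K$. We claim that every point is $0$-diffuse or $0$-exposed.

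A point outside $P$ is exposed by a hull test. Write a point $z\in P$ as a convex combination of the $x_\omega$, and let $S_l$ be the set of level-$l$ cells receiving positive weight. If $|S_0|\ge q$, apply (H1) to a $q$-element subset of $S_0$. Every occupied bucket has a positive first coordinate, so $z$ is diffuse.

Otherwise, let $l\ge1$ be the first level with $|S_l|\ge q_l$. It exists because $q_J=1$. Then
$$q_l\le|S_l|\le4|S_{l-1}|<8q_l.$$
Under any map $\psi$, at least $2|\psi(S_l)|-|S_l|$ elements of $S_l$ share their bucket with no other element of $S_l$. By (H1), there are at least $L_lq_l/2$ pairs $(r,i)$ for which $\psi_{l,r}$ isolates $i\in S_l$ in this way. For each such pair, the cell test at $z$ equals half the weight of cell $i$, so it is positive. These tests have total cost at least $K$, and $z$ is exposed.

**A uniform margin.** For $0<\eta\le1$, let $C_\eta$ be the set of points that are neither $\eta$-diffuse nor $\eta$-exposed. It is closed. It lies in the polyhedron on which all hull tests are at most one, and this polyhedron is bounded because it has the same recession cone as $P$. As $\eta\downarrow0$, the compact sets $C_\eta$ decrease, and their intersection is empty by the dichotomy. Hence $C_{2\gamma}=\emptyset$ for some $\gamma>0$.

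Classify every point as diffuse or exposed at margin $2\gamma$, and then replace each $\ell_j$ by $\ell_j-\gamma$. Now (8) follows from (10). Every test counted in the classification of a point is at least $\gamma$ at that point.

**Measures with few atoms.** If the exposed atoms of $\pi$ have mass at least $1/2$, the sum in (9) is at least
$$K\sum_{z\text{ exposed}}\pi\{z\}^2\ge\frac14.$$
Otherwise the diffuse atoms have mass at least $1/2$. The numbers $\pi\{\ell_j\ge\gamma\}$ then sum to at least $\frac38qL_0$ over the $2^{11}qL_0$ bucket tests. By the Cauchy–Schwarz inequality, these tests contribute at least $(3/8)^2\,2^{-11}\ge2^{-14}$ to (9). ∎

### 5.3 Realization by Gaussian Kernels

**Proposition 5.3.** *Let $q,K$ be powers of two, and let $d\ge1+2^{17}q\log(eK)$. There are a Gaussian dictionary with $d$ bandwidths, a trigonometric polynomial $f^\star$ and a noise level $\sigma>0$ such that $R^\star\le8/q^2$, while $R(\pi)\ge2^{-18}$ for every ensemble $\pi$ with at most $K$ members.*

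*Proof.* **Embedding the tests.** Take the system of Proposition 5.2, and add unused coordinates until $n=d-1$. Identify $\mathbb R^n$ with $V=\{z\in\mathbb R^d:\sum_iz_i=0\}$. Write $\ell_j(z)=\langle u_j,z\rangle+u_{j0}$ with $u_j\in V$. After multiplying the tests and $\gamma$ by a common positive constant, we may assume that $\|u_j\|_\infty\le1/(4d)$, $|u_{j0}|\le1/2$ and $\gamma\le1$.

For $0<\epsilon\le1$, the vectors $s_j=u_j+d^{-1}(1+\epsilon u_{j0})\mathbf 1$ have positive entries and satisfy
$$\langle\mathbf 1+\epsilon z,s_j\rangle=1+\epsilon\ell_j(z)\qquad(z\in V). \tag{11}$$
Put $\tau_0=1-\epsilon\gamma/2$ and $\tau_1=1-\epsilon\gamma/4$. For fixed $x\in V$, we have $\prod_i(1+\epsilon x_i)=1+O(\epsilon^2)$. We can therefore fix $\epsilon$ so that, for each atom $x$ of $\mu$, the entries of $\mathbf 1+\epsilon x$ are positive and have product at least $\tau_1^d$. Next, fix the group size $p$ so that
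$$(\tau_0/\tau_1)^{pd/2}\le1/(Kq^2).$$

**Choosing the noise level.** For $T>0$ and $\alpha\in(0,\infty)^d$, let
$$\mathcal N_T(\alpha)=\#\{k\in\mathbb Z^{pd}:\langle\alpha,s(k)\rangle\le T^2\}.$$
This counts the lattice points in a ball of radius $T$ for the norm $\langle\alpha,s(\cdot)\rangle^{1/2}$. If $\sum_i\alpha_i\le d$, the centered unit cube has radius at most $\sqrt{pd}/2$ in that norm. Comparison with the balls of radii $T\pm\sqrt{pd}/2$ gives, uniformly over such $\alpha$ as $T\to\infty$,
$$\mathcal N_T(\alpha)=(1+o(1))\,\kappa\,T^{pd}\prod_i\alpha_i^{-p/2},$$
where $\kappa$ is the volume of the Euclidean unit ball in $\mathbb R^{pd}$.

Set $\sigma^2=K\tau_0^{pd/2}/(\kappa T^{pd})$. For large $T$, the arithmetic–geometric mean inequality and the choice of $p$ give, respectively,
$$\sigma^2\mathcal N_T(\alpha)\ge K/2\quad\text{whenever }\tfrac1d\textstyle\sum_i\alpha_i<\tau_0, \tag{12}$$
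$$\sigma^2\mathcal N_T(\mathbf 1+\epsilon x)\le2/q^2\quad\text{for each atom }x\text{ of }\mu. \tag{13}$$

**Choosing the target.** Define the mode $k_j$ by $k_j^{(i)}=(\lceil T\sqrt{s_{ji}}\,\rceil,0,\dots,0)$. Then $s(k_j)\ge T^2s_j$ coordinatewise, and $s(k_j)/T^2\to s_j$. By (11), we can fix $T$ so large that (12) and (13) hold and, for every atom $x$ and every $j$,
$$\ell_j(x)<0\ \Longrightarrow\ \langle\mathbf 1+\epsilon x,s(k_j)\rangle<T^2. \tag{14}$$
Let $\theta_k^2=\sum_{j:k_j=k}c_j$. The squared bias of any ensemble $\pi$ is then $\sum_jc_j\big(\int(1-\lambda_{k_j})\,d\pi\big)^2$.

**A good ensemble.** Give weight $\mu\{x\}$ to the learner $(a,b)$ with $a=b(\mathbf 1+\epsilon x)/T^2$, and let $b\to\infty$. Its filter tends to one where $\langle\mathbf 1+\epsilon x,s(k)\rangle<T^2$, and decreases to zero where this quantity exceeds $T^2$.

By (14) and (8), the limiting squared bias of the ensemble is at most $6/q^2$. By (13) and dominated convergence, the limiting variance of each member is at most $2/q^2$. Convexity gives the same variance bound for the ensemble. Hence $R^\star\le8/q^2$.

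**Small ensembles.** For a learner $t=(a,b)$ with $b>0$, write
$$\alpha=T^2a/b=\tau\,(\mathbf 1+\epsilon z(t)),$$
where $\tau$ is the mean of the entries of $\alpha$ and $z(t)\in V$. For $b\le0$, put $z(t)=0$. Call $t$ *noisy* if $b>0$ and $\tau<\tau_0$.

A noisy learner has $\lambda_k\ge1/2$ on $\mathcal N_T(\alpha)$ modes, so its risk is at least $K/8$ by (12). Every other learner satisfies
$$1-\lambda_{k_j}(t)\ge\tfrac12\,\mathbf 1\{\ell_j(z(t))\ge\gamma\}. \tag{15}$$
Indeed, if $b\le0$, all filter values are at most $1/2$. If $b>0$ and $\ell_j(z(t))\ge\gamma$, then (11) gives $\langle\alpha,s(k_j)\rangle\ge T^2\tau_0(1+\epsilon\gamma)\ge T^2$, and again $\lambda_{k_j}(t)\le1/2$.

Let $\pi$ have at most $K$ members. If the noisy ones carry mass at least $1/2$, then (3) gives $R(\pi)\ge(K/8)/(4K)=1/32$. Otherwise, condition $\pi$ on the remaining members, and let $\pi'$ be the image of this conditional measure under $t\mapsto z(t)$. By (15) and (9),
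$$R(\pi)\ge\frac1{16}\sum_jc_j\,\pi'\{\ell_j\ge\gamma\}^2\ge2^{-18}.\qquad∎$$

### 5.4 Proof of the Gaussian Lower Bound

Let $K_0$ attain the maximum defining $\Lambda_-(w)$. Choose a power of two $K$ with $K_0\le K<2K_0$, so that $\log(eK)\le2\log(eK_0)$.

If $d-1<2^{17}\log(eK)$, then $d\Lambda_-\le2^{19}$, and the bound $\Gamma_d^{\rm Gauss}\ge1$ suffices. Otherwise, let $q$ be the largest power of two allowed in Proposition 5.3. Then $q\ge2^{-20}d/\log(eK_0)$. Applying (3) to the members with the $K_0$ largest weights gives $R_w\ge2^{-18}W_{K_0}^2$. Hence
$$\frac{R_w}{R^\star}\ge2^{-21}q^2W_{K_0}^2\ge2^{-61}(d\Lambda_-)^2.$$
Together with $\Gamma_d^{\rm Gauss}\ge1$, this completes the proof of Theorem 4.1. ∎

### 5.5 Interpretation

Every member of the good ensemble already has variance $O(q^{-2})$. The improvement of order $q^2$ therefore comes from bias, as the approximation view of ensembles suggests.

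The group size $p$ serves only to make the variance rise steeply when the bandwidths shrink. With $p=1$ and sufficiently small $\sigma$, the same proof works for the convex subdictionary $\{(a,b):\sum_ia_i\ge db/T^2\}$, which has no noisy learners.

## 6. Consequences and Outlook

### 6.1 Geometric and Fibonacci Laws

**Corollary 6.1.** *Let $d\ge2$ and let $w$ be the normalization of $(\rho,\rho^2,\dots,\rho^M)$, where $\rho>0$. Put $K=K_\rho$, with $K_1=M$. Up to absolute constants,*
$$\Gamma_d^{\rm ten}(w)\asymp1+\frac dK,\qquad \Gamma_d^{\rm Gauss}(w)\asymp\Big(1+\frac d{\log(eK)}\Big)^2.$$
*For Fibonacci weights of any length, the two prices have orders $d$ and $d^2$.*

*Proof.* After sorting, the first $K$ weights are each at least $w_1/e$, and $W_K\ge1-e^{-1}$. Thus $w_1\le e/K$, $\|w\|_2^2\asymp1/K$, and $\Lambda_-\ge(1-e^{-1})/\log(eK)$. Splitting the sum defining $\Lambda_+$ at $\sqrt K$ gives
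$$\Lambda_+\le\frac e{\sqrt K}+\frac2{\log(eK)}\lesssim\frac1{\log(eK)}.$$
The largest Fibonacci weight is $F_M/(F_{M+2}-1)\ge1/3$, so in that case $\|w\|_2$, $\Lambda_-$ and $\Lambda_+$ all lie in $[1/3,1]$. Now apply Theorem 4.1. ∎

The last argument applies whenever the largest weight stays bounded below as $M$ grows. It covers the laws $m^{-\alpha}$ with $\alpha>1$ and $\exp(-cm^\beta)$ in Fokoué (2025), with constants depending on their parameters. In the worst case, each has the same order of price as a single learner.

In particular, the near-optimality of a fixed geometric law has no dimension-free counterpart for risk ratios. Even with unlimited length, a bounded price as $d\to\infty$ requires $|\log\rho|=O(1/d)$ for tensor dictionaries and $|\log\rho|\le e^{-\Omega(d)}$ for Gaussian dictionaries.

### 6.2 Optimized Weights and Ensemble Size

**Corollary 6.2.** *Let $d\ge2$, and let an oracle choose both $K$ learners and their weights. The worst-case ratio of its risk to $R^\star$ has order $1+d/K$ for tensor dictionaries and $(1+d/\log(eK))^2$ for Gaussian dictionaries. Uniform weights attain both orders.*

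*Proof.* The upper bounds are Corollary 6.1 with $\rho=1$. In the example of Section 4.2, every $K$-member ensemble has risk at least $1/K$. Proposition 5.3 also applies to all $K$-member ensembles at once. Use it as in Section 5.4, with $K_0=K$ and $W_{K_0}=1$. ∎

The number of learners needed for a sufficiently large constant ratio is therefore $\Theta(d)$ for tensor dictionaries and $e^{\Theta(d)}$ for Gaussian ones. The Gaussian filters are monotone in each parameter separately, so coordinatewise ordering alone does not make $\|w\|_2^2$ control the price in the way (5) does.

### 6.3 A Fixed List of Learners

Suppose instead that the learners $h_1,\dots,h_M$ and their order are fixed. Write $R(w)$ for the risk of $\sum_mw_mh_m$, and $r_m$ for the risk of the uniform average of the first $m$ learners. Since one poor learner can make $r_M$ arbitrarily large, we compare with $\min_mr_m$. An elementary level-set argument gives the exact constant.

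**Proposition 6.3.** *For every spectral dictionary and every nonincreasing law $w$,*
$$\min_{m\le M}r_m\le\Big(1+\frac13+\dots+\frac1{2M-1}\Big)R(w).$$
*The constant cannot be reduced for any $M$.*

*Proof.* By (2), $R(w)=\sum_{i,j}G_{ij}w_iw_j$ with all $G_{ij}\ge0$. Put $w_{M+1}=0$. Since
$$w_iw_j\ge w_{\max(i,j)}^2=\sum_{m\ge\max(i,j)}(w_m^2-w_{m+1}^2),$$
we have
$$R(w)\ge\sum_m(w_m^2-w_{m+1}^2)\,m^2r_m\ge\Big(\min_mr_m\Big)\sum_m(2m-1)w_m^2.$$
By the Cauchy–Schwarz inequality, the last sum is at least $1/\sum_m(2m-1)^{-1}$.

For sharpness, let $h_m$ project onto one common mode carrying the target and onto a private block of $(2m-1)L$ modes carrying no signal. With $\sigma^2=1/L$, we get $R(w)=1/L+\sum_m(2m-1)w_m^2$ and $r_m=1+1/L$. Take $w_m\propto1/(2m-1)$ and let $L\to\infty$. ∎

### 6.4 Outlook

The two sides of (6) have the same order for all the laws treated above. For a general law, (1) shows that they differ by at most a constant times $(1+\log\log(eM))^2$. We have not closed this gap, which occurs for Zipf weights $w_m\propto1/m$.

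Our lower bound with unrestricted tuning uses many input variables per bandwidth. We do not know whether it persists when $p=1$ and all bandwidths are allowed. The results concern oracle risks with nonnegative deterministic weights, and they do not address signed weights or tuning from data.

## 7. Conclusion

Ensembles of stable learners can improve on the best single learner by a factor of order $d$ with $d$ tensor orderings, and of order $d^2$ with $d$ Gaussian bandwidths. Neither order can be exceeded. The part of this gain that a weighting law can guarantee depends on how widely it spreads its mass. Fibonacci weights have the worst-case price of one learner, while uniform weights have the best order available to an ensemble of their size.

## References

Bellec, P. C. and Yang, D. (2019). The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. arXiv:1905.12517.

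Chazelle, B. and Friedman, J. (1990). A deterministic view of random sampling and its use in geometry. *Combinatorica*, 10:229–249.

Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4:387–421.

Cui, B. and Yang, Y. (2026). Non-nested least-squares model averaging: oracle improvement and adaptive candidate model construction. arXiv:2611.40981.

Fokoué, E. (2025). A general weighting theory for ensemble learning: beyond variance reduction via spectral and geometric structure. arXiv:2512.22286.

Kneip, A. (1994). Ordered linear smoothers. *Annals of Statistics*, 22:835–866.

Lin, Y. and Brown, L. D. (2004). Statistical properties of the method of regularization with periodic Gaussian reproducing kernel. *Annals of Statistics*, 32:1723–1743.

Peng, J. and Yang, Y. (2022). On improvability of model selection by model averaging. *Journal of Econometrics*, 229:246–262.

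Pilz, A. and Schnider, P. (2018). Extending the centerpoint theorem to multiple points. arXiv:1810.10231.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exposé V. École Polytechnique.

Rado, R. (1946). A theorem on general measure. *Journal of the London Mathematical Society*, 21:291–300.

Sipser, M. and Spielman, D. A. (1996). Expander codes. *IEEE Transactions on Information Theory*, 42:1710–1722.

Xu, W. and Zhang, X. (2022). From model selection to model averaging: a comparison for nested linear models. arXiv:2202.11978.
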